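# Contextual bandits under an unknown monotone link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a contextual bandit over $T$ periods in which the mean reward of an action $x\in\mathbb R^d$ is $f(x^\top\theta^*)$. Neither the parameter $\theta^*$ nor the increasing link $f$ is known, and the action sets are chosen by an adversary. We give a polynomial-time policy that combines Online Newton steps with random action shocks. When the slope of $f$ is bounded above and below and $f'$ is Lipschitz, its regret is $\tilde O(d\sqrt T)$, which is optimal in $d$ and $T$ even for a known linear link. The rate $\sqrt T$ persists when $f'$ is Hölder with any positive exponent. We also show that smoothness cannot be dropped. Without it, regret $\tilde O(\sqrt{dT})$ is still statistically possible with two actions, but the best exponent of $T$ in polynomial time is $2/3$, unless sparse parities with noise can be learned efficiently.

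## 1. Introduction

This paper is about sequential decisions in which the reward increases with a linear score, but the shape of the increase is unknown. Click rates, purchase probabilities and responses to a treatment are commonly modeled by passing a score through a logistic or probit curve. The curve is often chosen for convenience, and a policy built on the wrong curve can incur linear regret. We ask whether the curve needs to be known at all.

**Problem formulation.** In each period $t$, the learner receives a finite set $\mathcal X_t\subset\mathbb R^d$, selects $x_t\in\mathcal X_t$, and observes a bounded reward with mean $f(x_t^\top\theta^*)$. The sets may depend on the past and satisfy no distributional or eigenvalue condition. The learner competes with the best action of each period. Section 2.1 gives the exact definitions.

**Literature review.** With a known link, this is the generalized linear bandit. Filippi et al. (2010) obtain regret $\tilde O(d\sqrt T)$ when the slope of the link is bounded above and below, matching the lower bound of Dani et al. (2008). Zhang et al. (2016) and Jun et al. (2017) build the confidence sets from the Online Newton Step (ONS) of Hazan et al. (2007).

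With an unknown link, the closest work is Kang et al. (2025). They obtain $\tilde O(\sqrt T)$ regret for monotone links when the actions are drawn i.i.d. Their estimator rests on Stein's identity, and hence on the density of the actions. Under the same assumptions, Dey et al. (2026) show that $T^{2/3}$ is the optimal rate for links that need not be monotone. Liu et al. (2026) treat low-rank parameters with random actions, and Arya and Ong (2026) treat Gaussian contexts. Rajaraman et al. (2024) take the action set to be the unit ball, where the learner can probe any direction. Xu et al. (2026) study the Cox model, in which the outcome is an unknown monotone transformation of a noisy score. Their noise law is known, and they assume that the information matrix grows linearly.

Less is known for adversarial action sets. With $K$ actions, EXP4 (Auer et al. 2002) over a net of parameters has regret $\tilde O(\sqrt{KdT})$, but its running time is exponential in $d$. A reduction to square-loss regression (Foster and Rakhlin 2020) pays for estimating $f$. It gives $T^{3/5}$ for a link with Lipschitz derivative, even with an optimal regression oracle. Diakonikolas et al. (2024) give an efficient policy for monotone rewards, with a guarantee that is an advantage over random play rather than sublinear regret. To our knowledge, it was open whether any polynomial-time policy attains $\sqrt T$ regret in this setting.

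### 1.1. Our contributions

**Optimal regret for smooth links.** We answer this question positively. If $f'$ is Lipschitz, our policy has regret $\tilde O(d\sqrt T)$, with no dependence on the number of actions (Theorem 1). If $f'$ is $\alpha$-Hölder, the leading term is still $\tilde O(d\sqrt T)$ for $\alpha\ge1/2$, and it is $\tilde O(\mathrm{poly}(d)\sqrt T)$ for every fixed $\alpha>0$. As a consequence, a linear bandit can be solved at the rate $d\sqrt T$ from the *ranks* of its outcomes alone, with an unknown noise law (Corollary 1).

The design comes from the pricing policy of Goyal and Perivier (2021). There, a Newton update controls the prediction error along adversarial contexts, and a symmetric random shock separates a slope from an intercept. Price shocks go back to Nambiar et al. (2019), and the related device of action centering is due to Greenewald et al. (2017) and Krishnamurthy et al. (2018). In our problem the intercept is the value of the unknown link. Once a shock has removed it, the link has to be estimated only to a relative accuracy of about $1/\sqrt{d\log T}$.

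We borrow four other ideas. Fitting the link together with the parameter follows Kalai and Sastry (2009), and working with the inverse link follows Acharyya and Ghosh (2015). Absorbing errors proportional to the confidence width follows Liu et al. (2023). Updating only in uncertain periods follows Zhang et al. (2023). Pairing a leader with an optimistic challenger is standard in dueling bandits (Zoghi et al. 2014).

**A computational barrier for nonsmooth links.** Suppose now that the slope of $f$ is only bounded above and below. With two actions, $\sqrt T$ regret remains statistically possible, and we give a polynomial-time policy with regret of order $T^{2/3}$ (Proposition 1). We prove that a polynomial-time policy with any smaller exponent would learn $k$-sparse parities with noise on $n$ bits in time $\mathrm{poly}(n,2^k)$ (Theorem 2). Under the usual hardness conjecture, the exponent attainable in polynomial time therefore jumps from $1/2$ to $2/3$ at $\alpha=0$.

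**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_V^2=w^\top Vw$, and $e_j$ for a coordinate vector. Logarithms are natural, and $\tilde O$ hides logarithmic factors.

## 2. Bandits with a smooth unknown link

### 2.1. Model setting and preliminaries

Each period $t=1,\dots,T$ has three steps.

1. An adversary who knows the past reveals a finite nonempty set $\mathcal X_t\subset\mathbb R^d$.
2. The learner selects $x_t\in\mathcal X_t$, possibly at random.
3. The learner observes $y_t\in[0,1]$. Given everything that precedes it, $y_t$ has mean $p(x_t)$, where $p(x)=f(x^\top\theta^*)$.

The constants $W,R,H,\alpha$ below are known to the learner.

**Assumption 1.** Every action satisfies $\|x\|\le1$, and $\|\theta^*\|\le W$.

**Assumption 2.** The link $f:[-W,W]\to[0,1]$ satisfies $(u-u')/R\le f(u)-f(u')\le u-u'$ whenever $u'\le u$.

This is the usual slope condition for generalized linear bandits. Any other Lipschitz constant can be absorbed into $W$. Since $f$ takes values in $[0,1]$, we have $W\le R/2$.

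**Assumption 3.** The link is continuously differentiable and, for some $H\ge1$ and $\alpha\in(0,1]$,
$$|\log f'(u)-\log f'(u')|\le H|f(u)-f(u')|^\alpha\quad\text{for all }u,u'.$$

Under Assumption 2, this holds with $H=\max\{1,LR^{1+\alpha}\}$ whenever $f'$ is $\alpha$-Hölder with constant $L$.

**Benchmark.** Let $x_t^*$ maximize $p$ over $\mathcal X_t$. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=p(x_t^*)-p(x_t).$$

We work with the inverse link $\psi=f^{-1}$, extended affinely to $\mathbb R$. The extension uses the endpoint derivatives under Assumption 3, and slope one otherwise. The slopes of $\psi$ lie in $[1,R]$, and $|\psi|\le R$ on $[0,1]$. Under Assumption 3, $\log\psi'$ is $\alpha$-Hölder on $\mathbb R$ with constant $H$. The model reads $x^\top\theta^*-\psi(p(x))=0$, which is linear in the pair $(\theta^*,\psi)$.

### 2.2. Bandit policy

The policy has two kinds of learners. A *level learner* locates the means of the good actions to a fixed accuracy of order $1/N$. *Contrast learners* then use shocks to estimate the differences between these means. For a confidence level $\delta\in(0,1)$, set
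$$\iota=\log\frac{33R^2T}{\delta},\qquad N=\Big\lceil 12\big(28H\sqrt{d\iota}\big)^{1/\alpha}\Big\rceil,\qquad M=\lceil24R^3N^2\iota\rceil,$$
$$J=\big\lceil d^{\min\{1,1/(2\alpha)\}}\big\rceil,\qquad G=\Big\lceil\frac{N+1}{J}\Big\rceil.$$

**Newton learner.** Every learner is a copy of the following routine $\mathrm{NS}(D,\kappa)$, where $\kappa\ge1$. It stores $\tilde w\in\mathbb R^D$ and a matrix $V$, initially $0$ and $I/(4R^2D)$. Let $\beta=200\kappa^2D\iota$.

- Its *estimate* on a closed convex set $\mathcal W$ is $w=\arg\min_{w'\in\mathcal W}\|w'-\tilde w\|_V$.
- The *width* of a vector $\varphi$ is $\omega(\varphi)=\sqrt\beta\,\|\varphi\|_{V^{-1}}$.
- An *update* with a pair $(\varphi,z)$ sets $V\leftarrow V+\varphi\varphi^\top$, and then $\tilde w\leftarrow w+3\kappa zV^{-1}\varphi$.

**Level learner.** This is a copy of $\mathrm{NS}(d+M+1,R)$. Its parameter is $w=(\theta,v)$, where $v=(v_0,\dots,v_M)$ stands for the values of $\psi$ on the grid $\{i/M\}$. For $q\in[0,1]$, let $B(q)\in\mathbb R^{M+1}$ be the weights of linear interpolation on this grid. The estimate is always taken on
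$$\mathcal W^0=\{(\theta,v):\ \|\theta\|\le W,\ v_0\le-W,\ v_M\ge W\}.$$
For an action $x$, let $\hat p(x)$ be the smallest $q\in[0,1]$ with $B(q)^\top v=x^\top\theta$. It exists by the intermediate value theorem. Put $\varphi^0(x)=(x,-B(\hat p(x)))$, and let $\omega^0(x)$ be the width of this vector.

**Contrast learners.** Split $\{0,\dots,GJ-1\}$ into $G$ groups of $J$ consecutive indices. Each group has its own copy of $\mathrm{NS}(d+J,2)$, with parameter $w=(\vartheta,\phi)$. The coordinates of $\phi$ are indexed by the group. Up to a common scale, $\vartheta$ stands for $\theta^*$ and $\phi_j$ for $\psi'(j/N)$.

---

**Algorithm 1: Newton steps with action shocks**

In each period $t$:

1. For each $x\in\mathcal X_t$, compute $\hat p(x)$ and $U(x)=2\max\{\omega^0(x),1/N\}$. Let
$$\mathcal P_t=\Big\{x\in\mathcal X_t:\ \hat p(x)+U(x)\ge\max_{x'\in\mathcal X_t}\big[\hat p(x')-U(x')\big]\Big\}.$$
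2. *Level period.* If $\max_{\mathcal P_t}\omega^0>1/N$, play a maximizer $x_t$. Update the level learner with $(\varphi^0(x_t),\ y_t-\hat p(x_t))$.
3. *Contrast period.* Otherwise, let $j=\lfloor N\max_{\mathcal P_t}\hat p\rfloor$ and use the learner of the group containing $j$.
   - Compute its estimate $(\vartheta,\phi)$ on
   $$\mathcal W_t=\{(\vartheta,\phi):\ \phi\in[1,2]^J,\ |(x-x')^\top\vartheta|\le2\text{ for all }x,x'\in\mathcal P_t\}.$$
   - Let $b$ maximize $x^\top\vartheta$ over $\mathcal P_t$. Put $\hat s(x)=(x-b)^\top\vartheta/\phi_j$ and $\varphi(x)=(x-b,\,-\hat s(x)e_j)$.
   - Let $a$ maximize $\omega(\varphi(x))+\hat s(x)/2$ over $\mathcal P_t$.
   - Draw a uniform sign $\varepsilon_t$ and play $x_t=\frac{a+b}2+\varepsilon_t\frac{a-b}2\in\{a,b\}$.
   - Update this learner with $(\varphi(a),\ \varepsilon_t(2y_t-1)-\hat s(a))$.

---

**Running time.** A period requires at most two convex projections, one matrix update, and one root and at most two widths per action. For fixed $\alpha$, this is polynomial in $d,R,H,\iota$ and $|\mathcal X_t|$. As is customary for ONS, we treat the projections as exact.

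Our main result is the following.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $\Gamma=20R(d+M+1)\iota$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le320\,d\iota\sqrt{GT}+8\min\{\Gamma\sqrt T,\ N\Gamma^2\}.$$
*For $\alpha=1$, this is*
$$\tilde O\Big(d\sqrt{HT}+\min\{R^4H^2d\sqrt T,\ R^8H^5d^{5/2}\}\Big).$$
*For any fixed $\alpha\in(0,1]$, it is*
$$\tilde O\Big(H^{\frac1{2\alpha}}\,d^{\max\{1,\ \frac12+\frac1{4\alpha}\}}\sqrt T+R^8(H^2d)^{\frac5{2\alpha}}\Big).$$

The proof is in Appendix B. It also bounds $\sum_t\Delta_t^2$ by a quantity that is polylogarithmic in $T$. The regret is therefore polylogarithmic when every suboptimal action has a gap bounded away from zero.

Noise alone can supply the smoothness. Suppose that the learner observes $Y_t=\mathcal T(x_t^\top\theta^*+\eta_t)$, where $\mathcal T$ is an arbitrary unknown strictly increasing map. Each $\eta_t$ is drawn independently from an unknown density $\varrho$, with first and third quartiles $q_1$ and $q_3$. This transformation model contains the uncensored proportional hazards and proportional odds models.

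**Corollary 1.** *Let $\|x\|\le1$ for all actions and $\|\theta^*\|\le1$. Suppose that on $[q_1-2,q_3+2]$ the density $\varrho$ is $L_1$-Lipschitz with values in $[\mu,L_0]$, for known positive constants $\mu,L_0,L_1$. There is a polynomial-time policy that uses only the order of the observations and satisfies, with probability at least $1-2\delta$,*
$$\sum_{t=1}^T\max_{x\in\mathcal X_t}(x-x_t)^\top\theta^*=\tilde O(d\sqrt T).$$
*The hidden constant is polynomial in $L_0,L_1,1/\mu$ and does not depend on $\mathcal T$.*

### 2.3. High level ideas and sketch of the proof

The Newton learner does not need a likelihood. It is enough that its residual be a positive multiple of the mean signal, up to a small error.

Consider a copy of $\mathrm{NS}(D,\kappa)$ that receives at most $T$ updates $(\varphi_i,z_i)$. Write $\tilde w_i,V_i,\mathcal W_i,w_i$ for its state, set and estimate before update $i$, and $\omega_i$ for the width of $\varphi_i$ at that time. Suppose that the decision to update, $\mathcal W_i$ and $\varphi_i$ are determined before $z_i$ is drawn. Suppose also that $\|\varphi_i\|^2\le8$, that $|z_i|\le3$, and that given the past, $z_i$ lies in an interval of length 2 and has mean $\bar z_i$. Every learner of Algorithm 1 meets these conditions.

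Fix $w^*$ with $\|w^*\|^2\le4R^2D$. We call update $i$ *valid with error $\xi_i$* if $w^*\in\mathcal W_i$ and
$$r_i:=\varphi_i^\top(w^*-w_i)=c_i\bar z_i+\xi_i\quad\text{for some }c_i\in[1,\kappa].$$

**Lemma 1.** *We always have*
$$\sum_i\min\{1,\omega_i\}^2\le2\beta D\iota.\tag{1}$$
*With probability at least $1-e^{-\iota}$, for every $l\ge0$ such that the first $l$ updates are valid,*
$$\|\tilde w_{l+1}-w^*\|_{V_{l+1}}^2+\sum_{i\le l}r_i^2\le\frac\beta2+3\kappa\sum_{i\le l}\xi_i^2.\tag{2}$$
*On this event, suppose also that*
$$|\xi_i|\le\frac{\min\{1,\omega_i\}}{\sqrt{12\kappa D\iota}}\quad\text{for all }i\le l.\tag{3}$$
*Then after $l$ updates, the estimate $w$ on any closed convex set containing $w^*$ satisfies $|\varphi^\top(w^*-w)|\le\omega(\varphi)$ for all $\varphi$.*

The next two lemmas identify the errors of the two kinds of learners.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There is $w^*\in\mathcal W^0$ with $\|w^*\|^2\le4R^2(d+M+1)$ such that, for every estimate $w\in\mathcal W^0$ and every action $x$,*
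$$\varphi^0(x)^\top(w^*-w)=c\,(p(x)-\hat p(x))+\xi\quad\text{with }c\in[1,R],\ |\xi|\le R/M.$$

**Lemma 3.** *Let Assumptions 1–3 hold. Each group has a fixed vector $w^*$, with $\|w^*\|^2\le4R^2(d+J)$, for which the following is true. Consider a contrast period of this group in which $|p(x)-j/N|\le6/N$ on $\mathcal P_t$. Then $w^*\in\mathcal W_t$, and every $x\in\mathcal P_t$ satisfies, with $s(x)=p(x)-p(b)$,*
$$\varphi(x)^\top(w^*-w)=c\,(s(x)-\hat s(x))+\xi\quad\text{with }c\in[1,2],\ |\xi|\le\frac{|\hat s(x)|}{14\sqrt{d\iota}}.$$

The error in Lemma 2 is absolute. It satisfies (3) only while the width stays large, which is why the level learner stops at accuracy $1/N$. Going further by regression would require a grid whose size is a power of $T$.

The error in Lemma 3 is relative, and the shock is what lets us use it. The variable $\varepsilon_t(2y_t-1)$ has mean exactly $p(a)-p(b)$, whatever the common level of the two actions. The choice of $a$ forces $|\hat s(a)|\le2\omega(\varphi(a))$. Hence (3) holds at every scale with the same coarse grid. In both kinds of periods the regret is at most a constant times the width, and (1) concludes the proof.

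## 3. A computational barrier for nonsmooth links

### 3.1. Problem formulation

We now drop Assumption 3 and suppose that each period offers $K$ actions. Our lower bound starts from the following problem.

**Sparse parity with noise.** We are given integers $1\le k<n$ and a bias $\sigma\in(0,1]$. An unknown set $S\subset\{1,\dots,n\}$ has size $k$. We may draw independent pairs $(v,\ell)$, where $v$ is uniform on $\{\pm1\}^n$ and $\ell$ is a sign with $\mathbb E[\ell\mid v]=\sigma\prod_{l\in S}v_l$. The task is to find $S$ with probability at least $2/3$.

For constant $\sigma<1$ and $k\le\log n$, the best known algorithms take time $n^{\Omega(k)}$ (see Valiant 2015). It is a standard conjecture that time $\mathrm{poly}(n,2^k,1/\sigma)$ is impossible. Learning juntas and DNF formulas under the uniform distribution reduces to noisy sparse parities (Feldman et al. 2009).

### 3.2. Regret in polynomial time

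Part (i) below is a routine use of EXP4, recorded for comparison. Part (ii) follows from our level learner.

**Proposition 1.** *Let Assumptions 1 and 2 hold, with $K$ actions per period.*

*(i) Some policy has expected regret $\tilde O(\sqrt{KdT})$.*

*(ii) Some polynomial-time policy has expected regret $\tilde O\big(\sqrt{KR^3}\,(\sqrt{dT}+T^{2/3})\big)$.*

**Theorem 2.** *Fix $\tau\in(0,1/2)$ and $A>0$. Suppose that a policy runs in time $(dRT)^A$ and satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le(dR)^A\,T^{2/3-\tau}$$
*on every instance that meets Assumptions 1 and 2 with $W=2$ and has two actions per period, fixed in advance. Then sparse parity with noise can be solved in expected time $\mathrm{poly}(n,2^k,1/\sigma)$.*

### 3.3. High level ideas and sketch of the proof

Without smoothness, the slope of $f$ can be set separately at each of about $T^{1/3}$ locations. These slopes act as an adversarial noise level on the labels of a halfspace. Learning halfspaces under such noise is known to be hard in other models (Chen et al. 2020, Diakonikolas et al. 2022). We use a direct reduction that also provides the margin we need.

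For $v\in\{\pm1\}^n$, let $h(v)$ be the number of $l\in S$ with $v_l=-1$. The function $1-2h(v)=1-k+\sum_{l\in S}v_l$ is affine, and it is positive exactly when $h(v)=0$.

**Lemma 4.** *Let $s_0=\sigma/(2n)$. From two parity samples on average, one can generate a uniform $v\in\{\pm1\}^n$ and a sign $z$ whose conditional mean $s(v)=\mathbb E[z\mid v]$ equals $s_0$ if $h(v)=0$, and is at most $-s_0$ otherwise.*

We assign one such example to each location. The policy visits a location many times, whereas we hold a single noisy label for it. Moment matching, a classical tool for lower bounds (see, for instance, Wu and Yang 2016), lets one label stand in for all the visits.

**Lemma 5.** *Fix an integer $q\ge1$, and put $b_0=(s_0/16)^{2q}$. For $s_0\le|s|\le1$ there are distributions $\nu_s$ on $\mathrm{sign}(s)\cdot[b_0,1]$, with $\nu_1$ and $\nu_{-1}$ explicit, that have the following property. Let $P_s$ be the law of $m$ signs obtained by drawing $b\sim\nu_s$ and then drawing the signs independently with mean $\gamma b$. If $m\gamma^2\le1$, then*
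$$\mathrm{TV}\Big(P_s,\ \tfrac{1+s}2P_1+\tfrac{1-s}2P_{-1}\Big)\le2(m\gamma^2)^{(q+1)/2}.$$

With $Q$ locations, the gap at each can be of order $1/Q$, up to factors polynomial in $n/\sigma$. Lemma 5 allows almost $Q^2$ visits to each location. Thus $T$ is almost $Q^3$, and a policy that fails to find $S$ pays about $T/Q\approx T^{2/3}$. Appendix C gives the details.

## 4. Conclusion

Newton steps and random shocks give the optimal regret $\tilde O(d\sqrt T)$ for an unknown smooth monotone link, against adversarial action sets and in polynomial time. Any Hölder continuity of the derivative preserves the rate $\sqrt T$. Without it, the polynomial-time exponent is $2/3$, conditionally on the hardness of sparse parities.

We have not shown that the dependence on $R$ and $H$ is optimal, nor that the dependence on $d$ is optimal when $\alpha<1/2$. For a nearly saturated logistic link, $H$ is large, and policies that know the link have a smaller leading constant (Abeille et al. 2021). Whether that advantage survives when the link is unknown remains open.

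## Appendix A. Properties of the Newton learner

**Proof of Lemma 1.** Put $u_i=\|\varphi_i\|^2_{V_i^{-1}}$, so that $\|\varphi_i\|^2_{V_{i+1}^{-1}}=u_i/(1+u_i)$. The determinant–trace inequality gives
$$\sum_{i\le l}\frac{u_i}{1+u_i}\le\sum_{i\le l}\log(1+u_i)=\log\frac{\det V_{l+1}}{\det V_1}\le D\log(1+32R^2T)\le D\iota.\tag{4}$$
Since $\beta\ge1$, we have $\min\{1,\beta u_i\}\le2\beta u_i/(1+u_i)$. This proves (1).

By Hoeffding's lemma,
$$\exp\Big(-\frac1{3\kappa}\sum_{i\le l}(z_i-\bar z_i)r_i-\frac1{18\kappa^2}\sum_{i\le l}r_i^2\Big)$$
is a supermartingale, whether or not the updates are valid. By Ville's inequality, with probability at least $1-e^{-\iota}$ we have for all $l$
$$-6\kappa\sum_{i\le l}(z_i-\bar z_i)r_i\le\sum_{i\le l}r_i^2+18\kappa^2\iota.\tag{5}$$

Expanding the update gives
$$\|\tilde w_{i+1}-w^*\|^2_{V_{i+1}}=\|w_i-w^*\|_{V_i}^2+r_i^2-6\kappa z_ir_i+9\kappa^2z_i^2\frac{u_i}{1+u_i}.$$
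If update $i$ is valid, then $w^*\in\mathcal W_i$, so the projection gives $\|w_i-w^*\|_{V_i}\le\|\tilde w_i-w^*\|_{V_i}$. Validity also gives
$$\bar z_ir_i=\frac{r_i^2-\xi_ir_i}{c_i}\ge\frac{r_i^2-\xi_i^2}{2c_i}\ge\frac{r_i^2}{2\kappa}-\frac{\xi_i^2}2.$$
We sum over $i\le l$ and use (4), (5), $|z_i|\le3$ and $\|w^*\|^2_{V_1}\le1$. This yields
$$\|\tilde w_{l+1}-w^*\|^2_{V_{l+1}}+\sum_{i\le l}r_i^2\le1+18\kappa^2\iota+81\kappa^2D\iota+3\kappa\sum_{i\le l}\xi_i^2.$$
The first three terms on the right add up to at most $100\kappa^2D\iota=\beta/2$, which proves (2).

Under (3), inequality (1) gives $3\kappa\sum_{i\le l}\xi_i^2\le\beta/2$. Hence $\|\tilde w_{l+1}-w^*\|^2_{V_{l+1}}\le\beta$. Projection onto a convex set containing $w^*$ preserves this bound, and the Cauchy–Schwarz inequality gives the last claim. ∎

## Appendix B. Technical proofs for smooth links

### B.1. Proof of Theorem 1

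If $N>T$, then $\Gamma>T$ and there is nothing to prove. Otherwise there are $G+1\le T+2$ learners. With probability at least $1-(T+2)e^{-\iota}\ge1-\delta$, the event of Lemma 1 holds for all of them, with the vectors $w^*$ of Lemmas 2 and 3. We work on this event.

*Accuracy of the levels.* Let $D_0=d+M+1$. Since $N^2\ge d$, we have $D_0\le2M$. The definition of $M$ then gives
$$\frac RM\le\frac1{N\sqrt{12RD_0\iota}}.$$
A level update has conditional mean $p(x_t)-\hat p(x_t)$, so Lemma 2 shows that it is valid. Its width exceeds $1/N$, so it satisfies (3). Lemmas 1 and 2 now give, in every period and for every $x\in\mathcal X_t$,
$$|p(x)-\hat p(x)|\le\omega^0(x)+R/M\le U(x).\tag{6}$$
In particular, $x_t^*\in\mathcal P_t$.

*Level periods.* By (6) and the definition of $\mathcal P_t$,
$$p(x_t)\ge\hat p(x_t)-U(x_t)\ge\hat p(x_t^*)-U(x_t^*)-2U(x_t)\ge p(x_t^*)-2U(x_t^*)-2U(x_t).$$
Here $U(x_t^*)\le U(x_t)=2\omega^0(x_t)$. Writing $\bar\omega_t=\min\{1,\omega^0(x_t)\}$, we obtain $\Delta_t\le8\bar\omega_t$. By (1), the sum of $\bar\omega_t^2$ over the level periods is at most $400R^2D_0^2\iota^2=\Gamma^2$. Using either the Cauchy–Schwarz inequality or $\bar\omega_t\ge1/N$, we get
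$$\sum_{\text{level periods}}\Delta_t\le8\min\{\Gamma\sqrt T,\ N\Gamma^2\}.\tag{7}$$

*Validity of the contrast updates.* In a contrast period, $U=2/N$ on $\mathcal P_t$. Let $\hat q=\max_{\mathcal P_t}\hat p$. Every $x\in\mathcal P_t$ has $\hat p(x)\in[\hat q-4/N,\hat q]$, so (6) gives $p(x)\in[\hat q-6/N,\hat q+2/N]$. Since $j=\lfloor N\hat q\rfloor$, we have $|p(x)-j/N|\le6/N$, and Lemma 3 applies. The signal has conditional mean
$$\tfrac12(2p(a)-1)-\tfrac12(2p(b)-1)-\hat s(a)=s(a)-\hat s(a),$$
so the update is valid.

Write $\omega_t=\omega(\varphi(a))$. The choice of $b$ and the constraints of $\mathcal W_t$ give $-2\le\hat s\le0$ on $\mathcal P_t$. The objective that defines $a$ vanishes at $b$, so $\omega_t+\hat s(a)/2\ge0$. Thus $|\hat s(a)|\le2\min\{1,\omega_t\}$, and the error of the update is at most $\min\{1,\omega_t\}/(7\sqrt{d\iota})$. As $\kappa=2$ and $D=d+J\le2d$, we have $12\kappa D\iota\le49d\iota$. Hence (3) holds.

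*Contrast periods.* Lemmas 1 and 3 now give, for all $x\in\mathcal P_t$,
$$|s(x)-\hat s(x)|\le\omega(\varphi(x))+|\hat s(x)|/2.$$
Since $\hat s\le0$, the regret of playing $b$ is
$$s(x_t^*)\le\omega(\varphi(x_t^*))+\hat s(x_t^*)/2\le\omega_t+\hat s(a)/2\le\omega_t.$$
The regret of playing $a$ is
$$s(x_t^*)-s(a)\le\big(\omega_t+\hat s(a)/2\big)+\big(\omega_t-3\hat s(a)/2\big)\le4\omega_t.$$
In both cases $\Delta_t\le4\min\{1,\omega_t\}$. By (1), each group contributes at most $16\cdot400\cdot2^2(2d)^2\iota^2=(320d\iota)^2$ to $\sum_t\Delta_t^2$. By the Cauchy–Schwarz inequality, the contrast periods have total regret at most $320d\iota\sqrt{GT}$. Adding (7) proves the bound.

The stated rates follow from
$$N=\tilde O\big((H^2d)^{1/(2\alpha)}\big),\qquad \Gamma=\tilde O(R^4N^2),\qquad G=\tilde O\big(H^{1/\alpha}d^{\max\{0,\,1/(2\alpha)-1\}}\big).\qquad∎$$

### B.2. Proofs of the main lemmas

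**Proof of Lemma 2.** Take $w^*=(\theta^*,v^*)$ with $v_i^*=\psi(i/M)$. We have $\psi(0)\le\psi(f(-W))=-W$, and likewise $\psi(1)\ge W$. So $w^*\in\mathcal W^0$. The norm bound follows from $\|w^*\|^2\le W^2+(M+1)R^2$.

The definition of $\hat p$ gives $\varphi^0(x)^\top w=0$. Omitting the argument $x$ from $p$ and $\hat p$,
$$\varphi^0(x)^\top w^*=\big[\psi(p)-\psi(\hat p)\big]+\big[\psi(\hat p)-B(\hat p)^\top v^*\big].$$
The first bracket is $c(p-\hat p)$ with $c\in[1,R]$. Both terms of the second bracket lie between the values of $\psi$ at two consecutive grid points, so they differ by at most $R/M$. ∎

**Proof of Lemma 3.** Let $\mathcal I$ be the interval of points within $6/N$ of some $i/N$ with $i$ in the group. Its length is at most $12J/N$. The choice of $N$ gives
$$H(12/N)^\alpha\le\frac1{28\sqrt{d\iota}}.\tag{8}$$
Since $J^\alpha\le2\sqrt d$, the function $\log\psi'$ varies by at most $1/14<\log2$ on $\mathcal I$. With $\lambda=\min_{\mathcal I}\psi'\ge1$, we therefore have $\psi'/\lambda\in[1,2]$ on $\mathcal I$. Take
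$$w^*=(\theta^*/\lambda,\ \phi^*),\qquad\phi_i^*=\psi'(i/N)/\lambda.$$
The norm bound follows from $\|w^*\|^2\le W^2+4J$.

For $x,x'\in\mathcal P_t$, the mean value theorem gives
$$(x-x')^\top\theta^*/\lambda=c\,(p(x)-p(x')),\qquad c=\psi'(q)/\lambda\in[1,2],$$
for some $q$ with $|q-j/N|\le6/N$. The right side is at most 2 in absolute value, so $w^*\in\mathcal W_t$.

Now take $x'=b$. The definition of $\hat s$ gives $\varphi(x)^\top w=0$, and
$$\varphi(x)^\top w^*=c\,s(x)-\phi_j^*\hat s(x)=c\,(s(x)-\hat s(x))+(c-\phi_j^*)\hat s(x).$$
Both $c$ and $\phi_j^*$ lie in $[1,2]$. By (8),
$$|c-\phi_j^*|\le2|\log c-\log\phi_j^*|\le2H(6/N)^\alpha\le\frac1{14\sqrt{d\iota}}.\qquad∎$$

### B.3. Proof of Corollary 1

Let $n_0$ be the least odd integer exceeding $8\log(2/\delta)$, and play arbitrarily for $n_0$ periods. The median $\bar Y$ of these observations equals $\mathcal T(\bar u)$, where $\bar u$ is within 1 of the median of the $n_0$ noise variables. By Hoeffding's inequality, $\bar u\in[q_1-1,q_3+1]$ with probability at least $1-\delta$.

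Condition on such an outcome, and run Algorithm 1 on $y_t=\mathbf 1\{Y_t>\bar Y\}$. This variable has mean $f(x_t^\top L_0\theta^*)$, where $f(u)=\mathbb P(\eta>\bar u-u/L_0)$ on $[-L_0,L_0]$. Its derivative is $f'(u)=\varrho(\bar u-u/L_0)/L_0$. Assumptions 1–3 therefore hold with
$$W=L_0,\qquad R=L_0/\mu,\qquad\alpha=1,\qquad H=\max\{1,L_1/\mu^2\}.$$
The regret in the score is at most $2n_0+\mathrm{Reg}(T)/\mu$, and Theorem 1 applies. ∎

## Appendix C. Technical proofs for nonsmooth links

### C.1. Proof of Theorem 2

Apply Lemma 5 with $q=\lceil4/\tau\rceil$. For an integer $Q\ge n$ chosen below, set
$$d=n+1,\quad R=\frac{32n}{b_0},\quad\rho=\frac1{16nQ},\quad\gamma=\frac\rho4,\quad m=\lceil Q^{2-\tau}\rceil,\quad T=Qm.$$
Note that $R$ is polynomial in $n/\sigma$.

*A random instance.* For $i=1,\dots,Q$, independently draw a uniform $v_i\in\{\pm1\}^n$ and then $b_i\sim\nu_{s(v_i)}$. By Lemma 4, $b_i$ has the sign of $1-2h(v_i)$. Put $u_i=i/(2Q)$ and $\theta^*=(1,\mathbf 1_S/n)$, so that $\|\theta^*\|\le2$.

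Block $i$ consists of $m$ periods with the two actions
$$x_i^0=(u_i,0),\qquad x_i^1=\big(u_i+\rho(1-k),\ \rho n\,v_i\big).$$
Both lie in the unit ball. Their scores are $u_i$ and $u_i'=u_i+\rho(1-2h(v_i))$, and $|u_i'-u_i|\le1/(8Q)$.

Define $f(u)=1/2+u/8$ at $u=\pm2$ and at each $u_i$. Set $f(u_i')=f(u_i)+\rho b_i/16$, and interpolate linearly. There are three kinds of pieces.

- Between $u_i$ and $u_i'$, the slope is $b_i/(16(1-2h(v_i)))\in[1/R,1/16]$.
- Between the knots of two consecutive blocks, the run lies in $[1/(4Q),1/(2Q)]$ and the rise in $[1/(32Q),1/(16Q)]$.
- The two outer pieces have length at least 1, and their endpoints are within $1/64$ of the line $1/2+u/8$.

All slopes thus lie in $[1/R,1]$, and $f$ takes values in $[1/4,3/4]$.

Block $i$ has a tape of $m$ independent signs with mean $\gamma b_i$, one per period. Action $x_i^0$ returns $f(u_i)$. Action $x_i^1$ returns $f(u_i)+\zeta/4$, where $\zeta$ is the current sign. The rewards lie in $[0,1]$ and have the means prescribed by $f$. So every realization of $(v_i,b_i)_{i\le Q}$ is an admissible instance.

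*Decoding.* Mark block $i$ if the policy plays $x_i^1$ in more than half of its periods. Call the block *wrong* if it is marked and $h(v_i)>0$, or unmarked and $h(v_i)=0$. A wrong block costs regret at least $(m/2)\rho b_0/16=mb_0/(512nQ)$. Since $T^{2/3-\tau}\le2Q^{2-3\tau}$ and $m\ge Q^{2-\tau}$, the expected fraction of wrong blocks is at most
$$\frac{1024\,n\,(dR)^A}{b_0}\,Q^{-2\tau}.$$
Choose $Q=\mathrm{poly}(n,2^k,1/\sigma)$ so that this is at most $2^{-k}/100$ and $Q\ge100\cdot2^k\log(20n)$. By Markov's inequality, with probability at least $0.9$ there are at most $0.1\cdot2^{-k}Q$ wrong blocks.

Let $Z_l$ count the marked blocks with $v_{i,l}=-1$. If $l\in S$, all these blocks are wrong, so $Z_l\le0.1\cdot2^{-k}Q$. If $l\notin S$, the number of blocks with $h(v_i)=0$ and $v_{i,l}=-1$ is binomial with mean $0.5\cdot2^{-k}Q$. By Chernoff's bound, with probability at least $0.95$ this number is at least $0.4\cdot2^{-k}Q$ for every $l\notin S$. In that case $Z_l\ge0.3\cdot2^{-k}Q$. Therefore
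$$S=\{l:\ Z_l\le0.2\cdot2^{-k}Q\}$$
with probability at least $0.85$.

*Simulation.* The actions and the values $f(u_i)$ can be computed without knowing $S$. It remains to produce the tapes. Generate independent pairs $(v_i,z_i)$ by Lemma 4, and draw tape $i$ from $P_{z_i}$.

Given $v_i$, and writing $s=s(v_i)$, the simulated tape has law $\frac{1+s}2P_1+\frac{1-s}2P_{-1}$, while the true tape has law $P_s$. We have $m\gamma^2\le Q^{-\tau}$, so Lemma 5 bounds their distance by $2Q^{-2}$. The two complete experiments are thus within $2/Q\le0.02$ in total variation.

Run the policy on the simulated tapes, stopping it if it exceeds its time bound, and decode as above. This returns $S$ with probability at least $0.83$, in expected time $\mathrm{poly}(n,2^k,1/\sigma)$. ∎

### C.2. Proofs of the main lemmas

**Proof of Lemma 4.** Draw a uniform index $j\in\{1,\dots,n\}$. Draw parity samples $(v',\ell)$ until $v_j'=1$. Obtain $v$ from $v'$ by replacing coordinate $j$ with a fresh uniform sign. Then $v$ is uniform and independent of $j$.

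The parities of $v$ and $v'$ on $S$ differ exactly when $j\in S$ and $v_j=-1$. Given $v$, this has probability $h(v)/n$. Hence
$$\mathbb E[\ell\mid v]=\sigma(-1)^{h(v)}\big(1-2h(v)/n\big).$$
This equals $\sigma$ if $h(v)=0$. Otherwise $1\le h(v)\le n-1$, and it is at most $\sigma(1-2/n)$. Finally, draw a sign $z$ with conditional mean $\frac12\big(\ell-\sigma(1-1/n)\big)\in[-1,1]$. ∎

**Proof of Lemma 5.** Let $\lambda=(16/s_0)^2$. The law $\nu_1$ puts mass $\pi_i\propto\lambda^{-i^2/2}$ on $\lambda^{i-q}$, for $i=0,\dots,q$. This is a discrete version of the log-normal law in Stieltjes' example for the moment problem. For $s\in[s_0,1]$ we seek $\nu_s$ with masses $\pi_ic_i$ on the same points, and we let $\nu_{-s}$ be its reflection.

We require the moments of $\nu_s$ of orders $0,\dots,q$ to equal those of $\frac{1+s}2\nu_1+\frac{1-s}2\nu_{-1}$. Since $\lambda^{-i^2/2}\lambda^{ij}=\lambda^{j^2/2}\lambda^{-(i-j)^2/2}$, this is the system
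$$(I+E)c=\Lambda(I+E)\mathbf 1.$$
Here $E_{ji}=\lambda^{-(i-j)^2/2}\mathbf 1\{i\ne j\}$, and $\Lambda$ is diagonal with entry $1$ for even $j$ and $s$ for odd $j$. In the maximum row-sum norm, $\|E\|_\infty\le2\sum_{l\ge1}(s_0/16)^l\le s_0/4$. The system thus has a unique solution, and
$$\|c-\Lambda\mathbf 1\|_\infty=\big\|(I+E)^{-1}(\Lambda E-E\Lambda)\mathbf 1\big\|_\infty\le\frac43\cdot\frac{s_0}2<s_0.$$
So every $c_i$ is positive. The equation of order zero shows that $\nu_s$ is a probability law. By reflection, the moments also match for negative $s$.

Given $b$, the tape $\zeta$ has density $\prod_{l\le m}(1+\gamma b\zeta_l)$ with respect to the uniform law on $\{\pm1\}^m$. Its Fourier coefficient on a set of size $j$ is $(\gamma b)^j$. The coefficients of the two mixtures therefore agree for $j\le q$, and differ by at most $2\gamma^j$ for $j>q$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
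$$4\sum_{j>q}\binom mj\gamma^{2j}\le4\sum_{j>q}\frac{(m\gamma^2)^j}{j!}\le4e\,(m\gamma^2)^{q+1}.$$
The total variation distance is at most half the $L^2$ distance, which gives the claim. ∎

### C.3. Proof of Proposition 1

(i) Take a $1/T$-net of the ball of radius $W$, with at most $(1+2WT)^d$ points. Each point $\theta$ defines an expert that maximizes $x^\top\theta$. Since $f$ is increasing and 1-Lipschitz, the expert closest to $\theta^*$ loses at most $2/T$ per period. Against any fixed expert among $n_E$, EXP4 has expected regret $O(\sqrt{KT\log n_E})$ (Auer et al. 2002). This gives the claim.

(ii) Run the level learner with $M=\lceil T^{1/3}\rceil$ and $\delta=1/(2T)$, and update it in every period. By Lemma 2, all updates are valid, $|\xi_t|\le R/M$, and $(p(x_t)-\hat p(x_t))^2\le2r_t^2+2\xi_t^2$. Inequality (2) then gives
$$\mathbb E\sum_{t=1}^T(p(x_t)-\hat p(x_t))^2\le\mathcal E:=CR^3(d+T^{1/3})\iota$$
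for an absolute constant $C$.

Select actions by inverse gap weighting with a parameter $\Theta>0$. If $b$ maximizes $\hat p$, each $x\ne b$ receives probability $\pi(x)=1/(K+\Theta(\hat p(b)-\hat p(x)))$, and $b$ receives the rest. For any means $p$, this distribution satisfies (Foster and Rakhlin 2020)
$$\sum_x\pi(x)\big(p(x_t^*)-p(x)\big)\le\frac{2K}\Theta+\frac\Theta2\sum_x\pi(x)(p(x)-\hat p(x))^2.$$
Summing over the periods and taking $\Theta=2\sqrt{KT/\mathcal E}$ bounds the expected regret by $2\sqrt{KT\mathcal E}$. ∎
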